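# Condition-Number-Free Global Convergence of the Approximated Gauss-Newton Method up to the Sharp RIP Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the approximated Gauss-Newton (AGN) method of Jia, Feng, Meng and Sun for recovering an $n\times n$ matrix of rank $r$ with factors of width $d\ge r$. Their global Q-linear convergence theorem assumes a sufficiently small, unspecified restricted isometry constant. We prove global Q-linear convergence whenever the constant of order $d+r$ is below $1/(1+\sqrt{r/d})$, and we show that no larger threshold is possible. The method uses no damping, no added noise and no spectral or small initialization. The result holds for every sensing operator if the step sizes are drawn from an arbitrarily short interval, and for almost every operator if the step size is constant. We also prove an $O(\log(1/\varepsilon))$ bound on the total number of iterations, including the time spent near saddle points. Its constant depends on the dimensions and the failure probability, but not on the condition number. In particular, unmodified AGN attains this rate from $O(nd)$ Gaussian measurements, however ill-conditioned the target is.

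## 1 Introduction

In low-rank matrix sensing we observe $\boldsymbol b=\mathcal A(M)\in\mathbb R^m$, where $\mathcal A$ is linear and $M\in\mathbb R^{n\times n}$ has rank $r$. We then solve

$$
\min_{U,V\in\mathbb R^{n\times d}}\psi(UV^\top),\qquad \psi(X):=\tfrac12\|\mathcal A(X)-\boldsymbol b\|^2, \tag{1}
$$

with $1\le r\le d<n$. The operator has the *restricted isometry property* (RIP) of order $k$ with constant $\delta$ if

$$
(1-\delta)\|Z\|_F^2\le\|\mathcal A(Z)\|^2\le(1+\delta)\|Z\|_F^2\qquad\text{whenever }\operatorname{rank}Z\le k .
$$

Problem (1) has saddle points, its solutions are rank deficient when $d>r$, and the condition number $\kappa=\sigma_1(M)/\sigma_r(M)$ may be large.

**(a) Gradient descent.** Gradient descent from a small random start recovers $M$ if $\delta$ is small in terms of $r$ and $\kappa$ [2, 3]. The iteration bounds are polynomial in $\kappa$.

**(b) Preconditioned and Gauss-Newton methods.** ScaledGD [4] removes $\kappa$ from the local rate. Its damped version [5] converges from a small random start in the positive semidefinite case. For $d=r$, recent analyses of ScaledGD [6] and Riemannian Gauss-Newton [7] need $O(nr\kappa^2)$ Gaussian measurements and a spectral start. Randomly initialized alternating least squares is analyzed for rank one in [8].

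Jia, Feng, Meng and Sun [1] introduced AGN, which alternates undamped preconditioned steps in $U$ and $V$. Their Theorem 2 states global Q-linear convergence from a small Gaussian start when the RIP constant is sufficiently small. We do not use that theorem, because its proof has a gap: Eq. (72) of [1] invokes $\langle A,B\rangle\ge\sigma_{\min}(A)\|B\|_F$, which fails for $B=-A$. Liu et al. [9] analyze the same iteration from a spectral start and list global convergence as future work.

Table 1: Guarantees for factorized methods. The constant $C_p$ depends on the dimensions and the failure probability $p$, but not on $\kappa$.

| Algorithm | Initialization | Requirement | Iterations |
|---|---|---|---|
| ScaledGD($\lambda$) [5] | small random | $m\gtrsim nr^2\,\mathrm{poly}(\kappa)$ | $\log\kappa\log(\kappa n)+\log(1/\varepsilon)$ |
| ScaledGD, $d=r$ [6] | spectral | $m\gtrsim nr\kappa^2$ | $\log(r/\varepsilon)$ |
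| AGN [9] | spectral | $\delta\lesssim1/(\kappa\sqrt d)$ | $\log(1/\varepsilon)$ |
| AGN, as stated in [1] | small random | $\delta$ sufficiently small | $\log(1/\varepsilon)$, constant unspecified |
| **AGN, this paper** | any density | $\delta<1/(1+\sqrt{r/d})$; $m\gtrsim nd$ | $C_p\log(2/\varepsilon)$ |

**Our contributions.** First, we determine the RIP threshold for global Q-linear convergence of AGN. It is

$$
\delta_*=\frac1{1+\sqrt{r/d}},
$$

which is at least $1/2$ and tends to $1$ as $d/r$ grows. Second, we bound the total number of iterations uniformly over all targets $M$. With random step sizes the bound is also uniform over all operators that satisfy the RIP. Third, for Gaussian measurements and a constant step size we obtain the sample size $O(nd)$, with no logarithm and no dependence on $\kappa$.

Section 2 reviews related work and Section 3 describes the method. Section 4 studies saddle points, Section 5 states the main results, and Section 6 concludes. All proofs are in the appendix.

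## 2 Related work

### 2.1 The overparameterized landscape

The number $\delta_*$ is known as the threshold for the absence of spurious local minima. This is due to R. Y. Zhang [10] in the positive semidefinite case and to McRae and Zhang [11] in the asymmetric case. T. Zhang [12] treats the rank-constrained formulation. Our Lemma 3(ii) is a version of their result for approximately stationary points, and Proposition 1 adapts their counterexamples. A landscape theorem alone does not bound the running time of AGN.

Projected gradient descent has global rates independent of $\kappa$ [12, 13], but it computes a truncated SVD of an $n\times n$ matrix at every step. AGN only inverts $d\times d$ matrices.

### 2.2 Avoidance of saddle points

Stable manifold arguments show that many methods almost surely avoid strict saddles [14], also with varying [15] or random [16] step sizes. These arguments are asymptotic, and they need the iteration to be regular at the saddle. AGN is singular at matrices of rank less than $d$, which are a known obstacle in low-rank optimization [17, 18].

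### 2.3 Tools

We use the invariant cones of stable manifold theory, the bound of D'Acunto and Kurdyka on the length of gradient curves [19], and the discrete length argument of [20]. We also use Mahler's estimate for the mean logarithm of a polynomial, and Gromov's idea of bounding the expansion of an algebraic map by its degree [21].

## 3 The AGN method

From now on $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_2$ is the operator norm. Assumptions 1 and 2 of Section 5.1 are in force. In particular, $\mathcal A$ has the RIP of order $d+r$ with $\delta<\delta_*$, and the step sizes lie in a compact interval $\Gamma\subset(0,2/(1+\delta))$. Put

$$
\mu=1-\delta,\qquad L=1+\delta,\qquad \ell=\min_{\eta\in\Gamma}(2\eta-L\eta^2)>0,\qquad q=1-\mu\ell .
$$

Let $H=\mathcal A^*\mathcal A$ and $G(X)=H(X-M)$. The RIP on rank-one matrices gives $\|H\|_2\le nL$. Positive constants $c,C$ depend on $n,d,r,\delta,\Gamma$, and on further quantities where stated. **They never depend on $M$ or on the particular operator $\mathcal A$.**

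### 3.1 The iteration

AGN [1, Eqs. (32)–(33)] is

$$
\begin{aligned}
U_{t+1}&=U_t-\eta_t\,G(U_tV_t^\top)\,V_t(V_t^\top V_t)^\dagger,\\
V_{t+1}&=V_t-\eta_{t+\frac12}\,G(U_{t+1}V_t^\top)^\top U_{t+1}(U_{t+1}^\top U_{t+1})^\dagger .
\end{aligned}
$$

In [1] all step sizes are equal. We write $X_t=U_tV_t^\top$ and $X_{t+\frac12}=U_{t+1}V_t^\top$.

Let $\mathcal M$ be the manifold of matrices of rank $d$. Its dimension is $N=d(2n-d)$. For $X\in\mathcal M$ let $P_X$ and $Q_X$ be the orthogonal projections onto the column and row spaces of $X$. While the iterates are in $\mathcal M$,

$$
X_{t+\frac12}=X_t-\eta_t\,G(X_t)Q_{X_t},\qquad X_{t+1}=X_{t+\frac12}-\eta_{t+\frac12}P_{X_{t+\frac12}}G(X_{t+\frac12}). \tag{2}
$$

For $X\in\mathcal M$, omitting the argument $X$ on the right, define

$$
e(X)=\|X-M\|,\qquad s(X)=\sigma_d(X),\qquad G_\perp=(I-P)G(I-Q),\qquad g(X)=\|G-G_\perp\| .
$$

Thus $g$ is the norm of the gradient of $\psi$ on $\mathcal M$, and $\mu e^2\le2\psi\le Le^2$.

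For $k\in\{0,\frac12,1,\dots\}$ write (2) as $X_{k+\frac12}=X_k-\eta_kZ_k$. Put $a_k=\|Z_k\|$ and $\psi_k=\psi(X_k)$. Let $H_k$ be the compression of $H$ to the subspace in which this half-step moves. That subspace is $\{Z:Z=ZQ_{X_k}\}$ for integer $k$ and $\{Z:Z=P_{X_k}Z\}$ otherwise. The spectrum of $H_k$ lies in $[\mu,L]$.

**Lemma 1 (Descent).** *Along a trajectory in $\mathcal M$,*

$$
\psi_{k+\frac12}\le\psi_k-\tfrac\ell2a_k^2,\qquad g(X_{k+\frac12})^2\le q\,a_k^2+a_{k+\frac12}^2 .
$$

### 3.2 How the iteration transports volume

Let $\Delta(X)$ be the sum of the squared $d\times d$ minors of $X$. On $\mathcal M$ it equals $\prod_{i\le d}\sigma_i(X)^2$. Define the measure $\nu=\Delta^{-(n-d)/2}\,\mathrm{vol}$ on $\mathcal M$, where $\mathrm{vol}$ is the Riemannian volume. Let

$$
J_t=\prod_{k<t}|\det(I-\eta_kH_k)|,
$$

where $k$ runs over all half-steps before time $t$.

Call $\eta$ *admissible* if $\det(I-\eta H_k)$ is not identically zero as a function of $Q_{X_k}$ for the first half-step, nor as a function of $P_{X_k}$ for the second. For a given operator, all but finitely many $\eta$ are admissible. A given $\eta$ is admissible for almost every operator, because at a fixed projection the determinant is a polynomial in $\mathcal A$ that equals $1$ at $\mathcal A=0$.

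We speak of a *bounded start* if $(U_0,V_0)$ has a bounded density supported on a compact set of pairs of full rank.

**Lemma 2 (Density).** *Fix admissible step sizes. Almost surely all iterates lie in $\mathcal M$, and the law of each is absolutely continuous with respect to $\nu$. For a bounded start, every Borel set $S$ and every $\lambda>0$,*

$$
\mathbb P(X_t\in S,\ J_t\ge\lambda)\le C\,\nu(S)/\lambda,
$$

*where $C$ depends on the initial law.*

## 4 Saddle point analysis

Call $X\in\mathcal M\setminus\{M\}$ *$\gamma$-stationary* if $g(X)\le\gamma e(X)$. At any other iterate Lemma 1 gives a fixed relative decrease of the loss. We therefore have to bound the time spent at $\gamma$-stationary points.

### 4.1 Location and curvature

The tangent space of $\mathcal M$ at $X$ is $\mathcal T_X=\{\xi:(I-P)\xi(I-Q)=0\}$. Let $\Pi$ be the orthogonal projection onto it. The Riemannian Hessian of $\psi$ is the self-adjoint operator [22]

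$$
\mathcal H=\Pi H\Pi+\mathcal W,\qquad \mathcal W\xi=G_\perp\xi^\top X^{\dagger\top}+X^{\dagger\top}\xi^\top G_\perp . \tag{3}
$$

**Lemma 3.** *There are $\gamma_0\in(0,\mu/2]$ and $\beta>0$, depending only on $\delta$ and $r/d$, such that at every $\gamma_0$-stationary point $X$:*

*(i) $c\,\sigma_i(M)\le e(X)\le C\sigma_i(M)$ for some $i\le r$;*

*(ii) $\lambda_{\min}(\mathcal H)\le-\beta$.*

Part (i) is the reason that $\kappa$ does not enter our bounds. Saddles occur at no more than $r$ scales, regardless of how far apart those scales are.

### 4.2 Saddles away from the rank boundary

Fix $s_0\in(0,1]$ and let

$$
\mathcal S=\{X\in\mathcal M\setminus\{M\}:\ g(X)\le\gamma e(X),\ \ s(X)\ge s_0e(X)\}.
$$

In Lemmas 4 and 5, $\gamma\le\gamma_0$ is sufficiently small in terms of $s_0,n,d,r,\delta,\Gamma$. The constants may depend on $s_0$ and $\gamma$.

**Lemma 4 (Long stays are rare).** *Fix step sizes in $\Gamma$. Let $\mathcal B_j$ be the set of $X\in\mathcal S$ whose next $j$ full iterates stay within distance $\gamma e(X)$ of $X$. Then $\nu(\mathcal B_j)\le C\theta^j$, where $C$ and $\theta<1$ do not depend on the choice of step sizes.*

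An *escape* is an interval $[t,t')$ of integers such that $X_t\in\mathcal S$ and $t'$ is the first later time with $\|X_{t'}-X_t\|>\gamma e(X_t)$.

**Lemma 5 (Few escapes).** *There is an integer $K\ge1$, independent of $M$, $\mathcal A$ and the step sizes, such that no trajectory in $\mathcal M$ has more than $K$ disjoint escapes.*

### 4.3 Saddles near the rank boundary

It remains to treat nearly stationary points with $s\ll e$. Randomness in the step sizes makes visits to them infrequent. Randomness in the operator removes them altogether.

**Lemma 6 (Random steps).** *Let $\Gamma$ have positive length. Let the $\eta_k$ be uniform on $\Gamma$, and independent of each other and of a bounded start. There is a constant $\gamma_1\in(0,\gamma_0]$ such that for all integers $T\ge1$,*

$$
\mathbb E\sum_{t=0}^{T-1}\mathbf 1\{X_t\text{ is }\gamma_1\text{-stationary}\}\,\log^+\frac{e(X_t)}{s(X_t)}\le CT .
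$$

*Here $C$ depends on the initial law.*

**Lemma 7 (Generic operators).** *Fix $M$ and $\gamma>0$. Consider the operators $\mathcal A\in\mathbb R^{m\times n^2}$ that satisfy Assumption 1 and have a $\gamma$-stationary point with $s\le\gamma e$. They form a set of Lebesgue measure at most $C\gamma$, where $C$ depends also on $m$.*

## 5 Global convergence analysis

### 5.1 Assumptions and main results

**Assumption 1.** $\mathcal A$ has the RIP of order $d+r$ with constant $\delta<\delta_*$.

**Assumption 2.** $\|M\|\le1$, the pair $(U_0,V_0)$ has a Lebesgue density, and all step sizes lie in a compact interval $\Gamma\subset(0,2/(1+\delta))$.

The bound on $M$ only fixes the unit of scale. Gaussian initializations of every variance are allowed.

**Theorem 1 (Every operator).** *Let Assumptions 1 and 2 hold, and let $\Gamma$ have positive length. Let the step sizes $\eta_0,\eta_{1/2},\eta_1,\dots$ be uniform on $\Gamma$, and independent of each other and of $(U_0,V_0)$.*

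*(a) Almost surely $X_t\to M$, and there is a random $c_q<1$ with $\psi(X_{t+1})\le c_q\,\psi(X_t)$ for all $t\ge0$. Moreover*

$$
\limsup_{t\to\infty}\frac{\psi(X_{t+1})}{\psi(X_t)}\le q=1-(1-\delta)\ell .
$$

*(b) For every $p\in(0,1)$ there is a constant $C_p$ such that, for all $\varepsilon\in(0,1)$ and $T\ge C_p\log(2/\varepsilon)$,*

$$
\mathbb P\big(\psi(X_T)>\varepsilon\,\psi(X_0)\big)\le p .
$$

*The constant $C_p$ depends only on $p,n,d,r,\delta,\Gamma$ and the initial law. It is independent of $\mathcal A$ and $M$, and hence of $\kappa$.*

**Theorem 2 (Constant step size).** *Fix $\delta<\delta_*$ and let Assumption 2 hold with $\Gamma=\{\eta\}$. Let $\mathcal A$ be random, with a Lebesgue density, and independent of $(U_0,V_0)$. Let $\mathcal R$ be the event that Assumption 1 holds with this $\delta$.*

*(a) The conclusions of Theorem 1(a) hold almost surely on $\mathcal R$.*

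*(b) Suppose $\eta<1/(1+\delta)$. For every $p\in(0,1)$ there is a constant $C_p$ such that, for all $\varepsilon\in(0,1)$ and $T\ge C_p\log(2/\varepsilon)$,*

$$
\mathbb P\big(\mathcal R\cap\{\psi(X_T)>\varepsilon\,\psi(X_0)\}\big)\le p .
$$

*Here $C_p$ depends also on $m$ and the law of $\mathcal A$, but not on $M$.*

Suppose that $\mathcal A$ has independent $\mathcal N(0,1/m)$ entries. By [23, Theorem 2.3], there are universal constants $C_0,c_0$ such that $m\ge C_0nd$ gives the RIP of order $2d$ with $\delta=2/5$, with probability at least $1-C_0\exp(-c_0m)$. Since $2/5<\delta_*$, we obtain the following.

**Corollary 1.** *For $m\ge C_0nd$ Gaussian measurements, Theorem 2 applies with $\mathbb P(\mathcal R)\ge1-C_0\exp(-c_0m)$. Part (a) holds for every constant step size $\eta<10/7$, and part (b) for every $\eta<5/7$.*

The order $nd$ is needed for $M$ to be the only minimizer. If $m<nd$, then $\mathcal A$ has a kernel among the matrices whose rows lie in a fixed $d$-dimensional space containing the rows of $M$.

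**Proposition 1 (Sharpness).** *Let $n\ge d+r$ and $\delta\in(\delta_*,1)$. There are a target with $\kappa=1$ and a nonempty open set of operators, all with RIP constant $\delta$ at every order, with the following property. For any step sizes in $(0,2/(1+\delta))$ and any nondegenerate Gaussian initialization, $\lim_t\psi(X_t)>0$ with positive probability.*

**Remark 1.** The factor stated in [1] is $1-\ell\tau\frac{1-\delta}{1+\delta}$, with an unspecified $\tau\in(0,1]$. For $\delta>0$ our asymptotic factor $q$ is smaller than this expression even at $\tau=1$.

The RIP in [1] is of order $r+1$, although the proof there applies it to matrices of rank up to $d+r$. Expanding a matrix by its SVD shows that the constant of order $d+r$ is at most $d+r$ times the constant of order $2$. So a sufficiently small constant of order $r+1$ implies Assumption 1.

### 5.2 Proof sketch

Consider the times in $[\tau,2\tau)$. If half of them are not $\gamma$-stationary, the loss falls by a factor $\exp(-c\tau)$. Otherwise, by Lemma 6 or Lemma 7, the trajectory is likely to visit $\mathcal S$. At that time its density is at most $\exp(C\tau)$ outside an event of small probability. Lemma 4 then forces an escape within $O(\tau)$ further iterations. By Lemma 5 this second alternative can occur only $K$ times. Hence one of $2K$ geometrically growing time windows gives the required decrease.

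The asymptotic factor comes from a local estimate.

**Lemma 8 (Local factor).** *Along a trajectory in $\mathcal M$,*

$$
\psi(X_{t+1})\le\big(q+C\,e(X_t)/\sigma_r(M)\big)\,\psi(X_t).
$$

## 6 Conclusion

Randomly initialized AGN converges Q-linearly below the RIP threshold at which spurious local minima appear, provided that the step sizes are random or the operator is generic. Neither the number of measurements nor the iteration bound has to grow with the condition number.

**Limitations.** The constant $C_p$ is not explicit, and we do not prove that it is polynomial in $n$. In this respect the explicit bounds in Table 1 remain stronger where their hypotheses hold. For a constant step size we exclude a null set of operators, and we prove the uniform iteration bound only for $\eta<1/(1+\delta)$. We do not treat noise or the endpoint $\delta=\delta_*$.

## A Appendix

### A.1 Preliminaries

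#### A.1.1 Derivatives of the half-steps

On $\mathcal T_X$ define the commuting orthogonal projections $\Pi_R\xi=\xi Q$ and $\Pi_L\xi=P\xi$. Their ranges span $\mathcal T_X$.

The two terms of $\mathcal W\xi$ in (3) are $\Pi_R\mathcal W\xi$ and $\Pi_L\mathcal W\xi$. They are orthogonal, and they depend only on the blocks $P\xi(I-Q)$ and $(I-P)\xi Q$, respectively. Hence

$$
\Pi_R\mathcal W\Pi_R=\Pi_L\mathcal W\Pi_L=0,\qquad \|\mathcal W\|_2\le\|G_\perp\|_2/s . \tag{4}
$$

Suppose $G_\perp\ne0$. Let $u,v$ be the $d$-th singular vectors of $X$, and let $y,z$ be the leading singular vectors of $-G_\perp$. Substitution in (3) gives

$$
\mathcal W\xi=-\frac{\|G_\perp\|_2}{s}\,\xi\qquad\text{for }\xi=yv^\top+uz^\top. \tag{5}
$$

The derivative of the row projection is $DQ[\xi]=X^\dagger\xi(I-Q)+(I-Q)\xi^\top X^{\dagger\top}$. It has norm at most $2\|\xi\|/s$, and $G_\perp DQ[\xi]=\Pi_R\mathcal W\xi$. Also $D(GQ)[\xi]=H(\xi)Q+G\,DQ[\xi]$. These identities and their transposed versions give, for operators from $\mathcal T_X$ to $\mathbb R^{n\times n}$,

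$$
\|D(GQ)-\Pi_R\mathcal H\|_2\le2g/s,\qquad\|D(PG)-\Pi_L\mathcal H\|_2\le2g/s . \tag{6}
$$

By the Cauchy–Binet formula, on $\mathcal M$ we have

$$
\Delta(X)P_X=\sum_SX_S\operatorname{adj}(X_S^\top X_S)X_S^\top,
$$

where $X_S$ runs over the submatrices formed by $d$ columns of $X$. The same holds for $Q_X$ with rows. So each half-step is a rational map of degree at most $2d+1$, with denominator $\Delta$.

#### A.1.2 A uniform chart

Let $\bar X\in\mathcal S$. The iteration commutes with a common rescaling of $X$ and $M$, so we may normalize $e(\bar X)=1$. No bound on $\|M\|$ is used in this subsection.

In singular vector bases, $\bar X=\operatorname{diag}(\Sigma,0)$ with $\Sigma\succeq s_0I_d$. Every matrix of rank at most $d$ within distance $s_0/2$ of $\bar X$ has rank $d$ and is of the form

$$
X(\xi)=\begin{pmatrix}\Sigma+\xi_0&\xi_2\\ \xi_1&\xi_1(\Sigma+\xi_0)^{-1}\xi_2\end{pmatrix},\qquad \xi=(\xi_0,\xi_1,\xi_2)=\Pi(X-\bar X)\in\mathbb R^N .
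$$

Its row space is that of $[\,I,\ (\Sigma+\xi_0)^{-1}\xi_2\,]$, and its column space has the analogous description.

On the ball $\|\xi\|\le s_0/2$ we have $\|(\Sigma+\xi_0)^{-1}\|_2\le2/s_0$. Therefore $X-\bar X$, $P$, $Q$, $G$ and their first two derivatives in $\xi$ are bounded there by a constant $C$ that depends on $s_0$ but not on $\|\Sigma\|$. In particular $g$ is $C$-Lipschitz on the chart.

Let $\gamma$ be small. A full iteration from a point with $\|\xi\|\le3\gamma$ then moves by $O(\gamma)$, and both of its line segments stay in the chart. By (6) and the bound on second derivatives, its derivative on the ball $\|\xi\|\le3\gamma$ is within $C\gamma$ of

$$
B=(I-\eta'\Pi_L\mathcal H)(I-\eta\,\Pi_R\mathcal H). \tag{7}
$$

Here $\eta,\eta'$ are the two step sizes and $\mathcal H$ is evaluated at $\bar X$.

#### A.1.3 Semialgebraic families

We use three standard facts about families that are semialgebraic jointly in the point and the parameter.

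* **(F1)** A family of nonempty sets has a semialgebraic selection [24, Ch. 6].
* **(F2)** For a family of real functions of one variable, each domain splits into a bounded number of points and intervals, on which the function is $C^1$ and monotone. The bound does not depend on the parameter [24, Chs. 3 and 7].
* **(F3)** In a family of sets of dimension at most $j$ inside a fixed ball, each set has a $\gamma$-net of at most $C\gamma^{-j}$ points for $\gamma\le1$. The constant does not depend on the parameter [25, Ch. 5].

#### A.1.4 Polynomials in the step sizes

Let $F$ be a nonzero polynomial of bounded degree in one or two variables, with values in a Euclidean space. Write $[F]$ for the largest norm of a coefficient. If the variables are independent and uniform on an interval $\Gamma$ of positive length, then

$$
\mathbb E\,\big|\log\|F\|-\log[F]\big|\le C. \tag{8}
$$

Indeed, $\|F\|\le C[F]$ pointwise, so it is enough to bound $\mathbb E\log\|F\|$ from below. Projecting on the direction of the largest coefficient reduces this to a scalar polynomial. In one variable write $F=a\prod_i(\eta-z_i)$. Then $[F]\le2^{\deg F}|a|\prod_i\max(1,|z_i|)$, while $\mathbb E\log|\eta-z|\ge\log\max(1,|z|)-C$ for all $z\in\mathbb C$. Hence $\mathbb E\log|F|\ge\log[F]-C$. For two variables, apply this to each variable in turn.

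### A.2 Proofs of the lemmas

#### A.2.1 Proof of Lemma 1

The direction $Z_k$ is an orthogonal projection of $G(X_k)$ and has rank at most $d$. Hence

$$
\psi_{k+\frac12}=\psi_k-\eta_ka_k^2+\tfrac12\eta_k^2\|\mathcal A(Z_k)\|^2\le\psi_k-\tfrac\ell2a_k^2 .
$$

Let $k$ be an integer; the other case is symmetric. The half-step preserves $Q$, and $G(X_{k+\frac12})Q=(I-\eta_kH_k)Z_k$. For $\lambda\in[\mu,L]$ and $\eta\in\Gamma$,

$$
(1-\eta\lambda)^2=1-\lambda(2\eta-\lambda\eta^2)\le q .
$$

The second claim now follows from $g^2\le\|GQ\|^2+\|PG\|^2$. $\square$

#### A.2.2 Proof of Lemma 2

Write $X=YV^\top$, where $V$ is an orthonormal basis of the row space and $Y\in\mathbb R^{n\times d}$. A tangent vector is an orthogonal sum $\dot YV^\top+Y\Theta^\top V_\perp^\top$, where $\Theta\in\mathbb R^{(n-d)\times d}$ is a tangent vector of the Grassmannian. The map $\Theta\mapsto Y\Theta^\top$ has Jacobian $\det(Y^\top Y)^{(n-d)/2}=\Delta^{(n-d)/2}$. Thus $\nu$ is Lebesgue measure in $Y$, integrated against the volume of the Grassmannian.

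The first half-step fixes the row space and is affine in $Y$, with determinant $\det(I-\eta_kH_k)$. This determinant is analytic on the connected Grassmannian. By admissibility it vanishes only on a null set. The matrices $Y$ of deficient rank are null in each fiber. So the half-step is a diffeomorphism between open subsets of $\mathcal M$ of full measure, and its Jacobian with respect to $\nu$ is $|\det(I-\eta_kH_k)|$. By transposition the same is true of the second half-step.

The map $(U,V)\mapsto UV^\top$ is a submersion on the pairs of full rank. Hence $X_0$ has a $\nu$-density, which is bounded for a bounded start. All claims follow by change of variables. $\square$

#### A.2.3 Proof of Lemma 3

(i) Let $M=\sum_{i\le r}\sigma_iu_iv_i^\top$ be an SVD and let $E=X-M$. Since $\sigma_i(I-P)u_i=-(I-P)Ev_i$, we have $\|(I-P)u_i\|\le\min(1,e/\sigma_i)$. The same bound holds for $(I-Q)v_i$. Also

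$$
2\psi=\langle G,E\rangle=\langle G-G_\perp,E\rangle-\langle G,(I-P)M(I-Q)\rangle .
$$

Consequently every $X\in\mathcal M$ satisfies

$$
\mu e^2\le2\psi\le ge+nLe\sum_{i\le r}\min(\sigma_i,\ e^2/\sigma_i). \tag{9}
$$

If $g\le\mu e/2$, it follows that $\min(\sigma_i/e,\ e/\sigma_i)\ge\mu/(2nLr)$ for some $i$.

(ii) Suppose $g\le\gamma_0e$. Let $\hat P$ project onto the sum of the column spaces of $X$ and $M$. The compression of $H$ to $\{Z:Z=\hat PZ\}$ has spectrum in $[\mu,L]$, and it maps $E$ to $\hat G=\hat PG$. Its inverse has spectrum in $[\frac{1-\delta}{\mu L},\frac{1+\delta}{\mu L}]$. Therefore

$$
\Big\|E-\frac{\hat G}{\mu L}\Big\|\le\delta\,\frac{\|\hat G\|}{\mu L},\qquad\|\hat G\|\ge\mu e .
$$

Put $W=-\hat PG_\perp/(\mu L)$. Then $\|W+\hat G/(\mu L)\|\le\gamma_0e/(\mu L)$ and $\|W\|\ge(\mu-\gamma_0)e/(\mu L)$. This gives

$$
\|X+W-M\|\le\delta'\|W\|,\qquad\delta'=\delta+\frac{\gamma_0L}{\mu-\gamma_0}. \tag{10}
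$$

The projection $\hat P(I-P)$ has rank at most $r$, so $W$ has rank at most $r$. Its row and column spaces are orthogonal to those of $X$. Let $w_1\ge\dots\ge w_r\ge0$ be its singular values. Apart from zeros, the singular values of $X+W$ are

$$
\sigma_1(X),\dots,\sigma_d(X),\ w_1,\dots,w_r .
$$

Put $\lambda=\min(1,s/w_1)$. This list dominates, entry by entry, $\lambda$ times the list consisting of $d$ copies of $w_1$ followed by $w_1,\dots,w_r$. By the Eckart–Young theorem, the squared distance from $X+W$ to a matrix of rank $r$ is at least the sum of the squares of the $d$ smallest entries. Hence

$$
\|X+W-M\|^2\ge\lambda^2\big((d-r)w_1^2+\|W\|^2\big)\ge\lambda^2\,\frac dr\,\|W\|^2 .
$$

Together with (10), this gives $\lambda\le\delta'\sqrt{r/d}$.

The condition $\delta<\delta_*$ is equivalent to $\delta\sqrt{r/d}<\mu$. So we can choose $\gamma_0,\beta>0$ with $\delta'\sqrt{r/d}\le\mu/(1+\beta)<1$. Then $\lambda=s/w_1$, and

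$$
\|G_\perp\|_2\ge\mu Lw_1\ge(1+\beta)Ls .
$$

The direction $\xi$ in (5) has rank $2\le d+r$. Thus $\langle\xi,\mathcal H\xi\rangle\le(L-(1+\beta)L)\|\xi\|^2\le-\beta\|\xi\|^2$. $\square$

#### A.2.4 Proof of Lemma 4

*Step 1: an expanding cone.* In the block coordinates of Section A.1.2, $\Pi_R$ and $\Pi_L$ are fixed projections of $\mathbb R^N$. By (4) and Lemma 3, the Hessian at any point of $\mathcal S$ belongs to the compact set $\mathfrak H$ of symmetric operators with

$$
\|\mathcal H\|_2\le C,\qquad\lambda_{\min}(\mathcal H)\le-\beta,\qquad\Pi_R\mathcal H\Pi_R\preceq LI,\qquad\Pi_L\mathcal H\Pi_L\preceq LI .
$$

This set does not depend on $\gamma$.

Fix $\mathcal H\in\mathfrak H$ and $\eta,\eta'\in\Gamma$, and let $B$ be as in (7). Put $h(\xi)=\langle\xi,\mathcal H\xi\rangle$ and $\xi'=\xi-\eta\Pi_R\mathcal H\xi$. Expanding $h$ along the two half-steps gives

$$
h(B\xi)\le h(\xi)-\ell\big(\|\Pi_R\mathcal H\xi\|^2+\|\Pi_L\mathcal H\xi'\|^2\big)\le h(\xi)-c\|\mathcal H\xi\|^2 .
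$$

For the last inequality we used

$$
\|\mathcal H\xi\|\le\|\Pi_R\mathcal H\xi\|+\|\Pi_L\mathcal H\xi\|\le C\|\Pi_R\mathcal H\xi\|+\|\Pi_L\mathcal H\xi'\| .
$$

We also have $\|B\xi-\xi\|\le C\|\mathcal H\xi\|$.

Let $\Lambda(\xi)=-h(\xi)-\alpha^2\|\xi\|^2$, where $0<\alpha<\min(1,\sqrt\beta)$. This form is positive in some direction. Since $|h(\xi)|\le\|\mathcal H^\dagger\|_2\|\mathcal H\xi\|^2$, the condition $\Lambda(\xi)\ge0$ implies $\alpha\|\xi\|\le C_{\mathcal H}\|\mathcal H\xi\|$. In that case

$$
\alpha^2\big(\|B\xi\|^2-\|\xi\|^2\big)\le C'_{\mathcal H}\,\alpha\,\|\mathcal H\xi\|^2 .
$$

Choose $\alpha$ so that $C'_{\mathcal H}\alpha\le c/2$. Then on the cone $\{\Lambda\ge0\}$,

$$
\Lambda(B\xi)-\Lambda(\xi)\ge\tfrac c2\|\mathcal H\xi\|^2\ge c_{\mathcal H}\|\xi\|^2 .
$$

The resulting bound persists, with $c_{\mathcal H}/2$ in place of $c_{\mathcal H}$, for every linear map close enough to $B$. This holds uniformly in $\eta,\eta'\in\Gamma$. In particular the same form $\Lambda$ serves for all Hessians near $\mathcal H$.

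By compactness, finitely many forms serve for all of $\mathfrak H$. So there are $\theta<1$ and $\rho>0$ such that each $\mathcal H\in\mathfrak H$ has a form $\Lambda$ in a fixed finite list with

$$
\Lambda(B'\xi)\ge\theta^{-2}\Lambda(\xi)\qquad\text{whenever }\Lambda(\xi)\ge0\text{ and }\|B'-B\|_2\le\rho . \tag{11}
$$

We take $\gamma$ so small that the error $C\gamma$ stated before (7) is at most $\rho$.

*Step 2: the measure in one chart.* Fix $\bar X\in\mathcal S$ with $e(\bar X)=1$. Let $\Lambda$ be its form and let $\xi_+$ be a unit vector that maximizes $\Lambda$.

Consider two points on a line parallel to $\xi_+$ whose orbits remain in the ball $\|\xi\|\le3\gamma$ for $j$ iterations. At each iteration their difference is multiplied by the average of the derivative over a segment in this ball. By (11), the value of $\Lambda$ on the difference grows by a factor of at least $\theta^{-2j}$. The final difference is bounded, so the initial distance is at most $C\theta^j$. By Fubini's theorem, the points with such orbits have volume at most $C\theta^j$.

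Now undo the normalization and write $\bar e=e(\bar X)$. The volume becomes at most $C\bar e^N\theta^j$. On the ball, $\Delta^{(n-d)/2}\ge(s_0\bar e/2)^{d(n-d)}$. The $\nu$-measure is therefore at most $C\bar e^{\,nd}\theta^j$. This is at most $C\theta^j$, because $\bar e\le C$ by Lemma 3(i) and $\|M\|\le1$.

*Step 3: covering.* By Lemma 3(i), $\mathcal S$ is a union of $r$ sets, on the $i$-th of which $c\sigma_i\le e\le C\sigma_i$. So $\mathcal S$ is covered by a bounded number of balls with centers $\bar X\in\mathcal S$ and radii $\gamma e(\bar X)$. If a point of $\mathcal B_j$ lies in such a ball, its next $j$ iterates stay within $3\gamma e(\bar X)$ of the center. Summing Step 2 over the balls proves the lemma. $\square$

#### A.2.5 Proof of Lemma 5

Following [19], define

$$
\chi(y)=\inf\{g(X):X\in\mathcal M,\ \psi(X)=y\},\qquad\varphi(y_0)=\int_0^{y_0}\frac{dy}{\chi(y)} .
$$

Every level $y>0$ is attained, for example on the ray $M+\lambda\sum_{i\le d}u_iv_i^\top$, $\lambda>0$, formed from a full SVD of $M$. We first show that

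$$
\varphi(y_0)\le C\sqrt{y_0}. \tag{12}
$$

Let $\zeta>0$. By (F1), select $X(y)\in\mathcal M$ with $\psi(X(y))=y$ and $g(X(y))<\chi(y)+\zeta$, semialgebraically in $(H,M,\zeta,y)$. For $y<y_0$ this curve lies within $\sqrt{2y_0/\mu}$ of $M$. By (F2) each of its entries has a bounded number of monotone $C^1$ pieces. So $\int_0^{y_0}\|X'(y)\|\,dy\le C\sqrt{y_0}$.

Differentiating $\psi(X(y))=y$ gives $1\le(\chi(y)+\zeta)\|X'(y)\|$ for all but finitely many $y$. Dividing, integrating and letting $\zeta\downarrow0$ proves (12).

Let $[t,t')$ be an escape and let $u\in[t,t')$ be an integer. Put $a=a_u+a_{u+\frac12}$. The two segments of iteration $u$ lie in the chart around $X_t$. By Lemma 1, $g(X_{u+\frac12})\le a$. As $g$ is Lipschitz on the chart, $g\le Ca$ on both segments. The loss takes every value in $[\psi_{u+1},\psi_u]$ on them, so $\chi\le Ca$ on this interval. If $a>0$, Lemma 1 now gives

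$$
\varphi(\psi_u)-\varphi(\psi_{u+1})\ge\frac{\psi_u-\psi_{u+1}}{Ca}\ge c\,\|X_{u+1}-X_u\| .
$$

If $a=0$, the two outer terms vanish. Summing over $u$ shows that the escape decreases $\varphi(\psi)$ by at least $c\gamma e(X_t)$.

Assign each escape to an index $i$ given by Lemma 3(i) at its starting point. An escape with index $i$ decreases $\varphi(\psi)$ by at least $c\sigma_i$. At the start of the first such escape, $\varphi(\psi)\le C\sigma_i$ by (12). The sequence $\varphi(\psi_t)$ is nonnegative and nonincreasing. So each of the $r$ indices has a bounded number of disjoint escapes. $\square$

#### A.2.6 Proof of Lemma 6

Let $\Phi_t$ be the map $X_0\mapsto X_t$. We show that a large ratio $e/s$ at a nearly stationary point makes an exterior power of $D\Phi_t$ grow, while the degree of $\Phi_t$ limits the total growth. Almost surely all step sizes are admissible and $D\Phi_t$ is invertible at $X_0$.

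*Step 1: the total growth.* Fix the step sizes. By Section A.1.1, each entry of $X_T$ is a rational function of $(U_0,V_0)$ of degree at most $C^T$. By descent and the RIP, it is bounded by $C$ almost everywhere on a cube containing the support of the initial law.

On almost every line parallel to a coordinate axis, the entry has at most $2C^T+1$ monotone pieces inside the cube. Its total variation there is thus at most $C^T$, after enlarging $C$. Fubini's theorem gives $\mathbb E\|\partial X_T/\partial(U_0,V_0)\|\le C^T$.

The derivative of $(U,V)\mapsto UV^\top$ has a bounded right inverse on the support. By Jensen's inequality,

$$
\mathbb E\log^+\|D\Phi_T(X_0)\|_2\le CT. \tag{13}
$$

*Step 2: the denominators.* For each half-step let $R_k(\eta)=\Delta(X_k-\eta Z_k)/\Delta(X_k)$. This polynomial has constant term $1$, so $\log[R_k]\ge0$. We have

$$
\sum_{k<T}\log R_k(\eta_k)=\log\frac{\Delta(X_T)}{\Delta(X_0)}\le C .
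$$

Apply (8) to each term, conditionally on the past. This gives

$$
\mathbb E\sum_{k<T}\log[R_k]\le CT. \tag{14}
$$

*Step 3: exterior powers.* Choose measurably an ordered orthonormal basis of $\mathcal T_{X_0}$. Push it forward by $D\Phi_t$, and apply Gram–Schmidt to obtain an orthonormal basis $f_1,\dots,f_N$ of $\mathcal T_{X_t}$.

Let $D_{\eta,\eta'}:\mathcal T_{X_t}\to\mathbb R^{n\times n}$ be the derivative of one full iteration with step sizes $\eta,\eta'$. For $j\le N$ set

$$
\omega_{t,j}(\eta,\eta')=D_{\eta,\eta'}f_1\wedge\dots\wedge D_{\eta,\eta'}f_j .
$$

At the actual step sizes, its norm is the factor by which the volume spanned by the first $j$ transported vectors changes. Hence

$$
\sum_{t<T}\log\|\omega_{t,j}(\eta_t,\eta_{t+\frac12})\|\le j\log\|D\Phi_T(X_0)\|_2 . \tag{15}
$$

The only denominator in $D_{\eta,\eta'}$ that depends on the step sizes is $R_t(\eta)^2$. So $\omega_{t,j}=F_{t,j}/R_t^{2j}$, where $F_{t,j}$ is a polynomial of bounded degree that is determined by the past. Also $\|F_{t,j}(0,0)\|=1$.

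Let $\dot\omega_{t,j}$ be the derivative of $\omega_{t,j}(\eta,\eta)$ at $\eta=0$, and put $m_{t,j}=\max(1,\|\dot\omega_{t,j}\|)$. The quotient rule gives $m_{t,j}\le C[F_{t,j}][R_t]$. Applying (8) to $F_{t,j}$ and $R_t$, we obtain

$$
\log m_{t,j}\le\log\|\omega_{t,j}(\eta_t,\eta_{t+\frac12})\|+(2j+1)\log[R_t]+Y_{t,j},\qquad\mathbb E|Y_{t,j}|\le C .
$$

Summing, and using (13), (14) and (15), gives

$$
\mathbb E\sum_{t<T}\sum_{j\le N}\log m_{t,j}\le CT. \tag{16}
$$

*Step 4: nearly stationary points.* Let $\mathcal D=D(GQ)+D(PG)$ at $X_t$, and write $\mathcal D_{il}=\langle f_i,\mathcal Df_l\rangle$. Since $D_{\eta,\eta}=I-\eta\mathcal D+O(\eta^2)$,

$$
\dot\omega_{t,j}=-\sum_{l\le j}f_1\wedge\dots\wedge\mathcal Df_l\wedge\dots\wedge f_j .
$$

Its coefficient on $f_1\wedge\dots\wedge f_j$ is $-\sum_{l\le j}\mathcal D_{ll}$. For $i>j$, its coefficient on $f_1\wedge\dots\wedge f_{j-1}\wedge f_i$ is $-\mathcal D_{ij}$. Therefore

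$$
\max_{i\ge l}|\mathcal D_{il}|\le2\max_jm_{t,j}.
$$

By (6) and the identity $(\Pi_R+\Pi_L)\mathcal W=\mathcal W$, we have $\|\mathcal D-\mathcal W\|_2\le C+4g/s$. Since $\mathcal W$ is symmetric, one of its entries on or below the diagonal has modulus at least $\|\mathcal W\|_2/N$.

Suppose $g\le\gamma_1e$ with $\gamma_1\le\mu/2$. Then $\|G_\perp\|\ge\mu e/2$, and (5) gives $\|\mathcal W\|_2\ge\mu e/(2\sqrt n\,s)$. Thus

$$
2\max_jm_{t,j}\ge\Big(\frac{\mu}{2N\sqrt n}-4\gamma_1\Big)\frac es-C .
$$

Take $\gamma_1=\min(\gamma_0,\ \mu/(16N\sqrt n))$. As all $m_{t,j}\ge1$, it follows that $\log^+(e/s)\le C+\sum_j\log m_{t,j}$. Now (16) proves the lemma. $\square$

#### A.2.7 Proof of Lemma 7

The operators that satisfy Assumption 1 form a bounded set. So we may assume that $\gamma$ is small, and we may replace Lebesgue measure by the law with independent $\mathcal N(0,1/m)$ entries.

For orthogonal projections $P,Q$ of rank $d$ put $\Pi_{P,Q}Z=Z-(I-P)Z(I-Q)$. This projection has rank $N$. Let

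$$
\Omega_M=\Big\{\Big(P,Q,\frac{Y-M}{\|Y-M\|}\Big):\ Y=PYQ,\ \operatorname{rank}Y<d,\ Y\ne M\Big\}.
$$

These sets form a bounded semialgebraic family. Their dimension is at most $2d(n-d)+d^2-1=N-1$. By (F3), $\Omega_M$ contains a $\gamma$-net of at most $C\gamma^{-(N-1)}$ points, with $C$ independent of $M$.

Suppose that $X$ has $g\le\gamma e$ and $s\le\gamma e$. Let $Y$ be $X$ with its last singular value set to zero. Then $\|Y-M\|\ge e/2$ and $\|\Pi_{P_X,Q_X}H(Y-M)\|\le C\gamma e$. So some net point $(P,Q,E)$ satisfies

$$
\|\Pi_{P,Q}H(E)\|\le C\gamma . \tag{17}
$$

Fix a net point and let $z=\mathcal A(E)$. Since $\operatorname{rank}E\le d+r$, Assumption 1 and (17) imply

$$
\mu\le\|z\|^2=\langle E,H(E)\rangle\le C\gamma+nL\,\|E-\Pi_{P,Q}E\| .
$$

Hence only net points with $\|E-\Pi_{P,Q}E\|\ge c$ matter.

Conditionally on $z$, we have $H(E)=\|z\|^2E+m^{-1/2}\|z\|\,W$, where $W$ is standard Gaussian on $E^\perp$. The covariance of $\Pi_{P,Q}W$ on the range of $\Pi_{P,Q}$ is at least $(1-\|\Pi_{P,Q}E\|^2)I\succeq c^2I$. So (17) and $\|z\|^2\ge\mu$ hold together with probability at most $C\gamma^N$. A union bound over the net gives $C\gamma$. $\square$

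#### A.2.8 Proof of Lemma 8

We may assume $\psi_{t+\frac12}>0$. At $X_{t+\frac12}$, inequality (9) gives $g\ge(2\psi/e)(1-Ce/\sigma_r)$. By descent, $e(X_{t+\frac12})\le Ce(X_t)$. Therefore

$$
g(X_{t+\frac12})^2\ge2\mu\,\psi_{t+\frac12}(1-\epsilon),\qquad\epsilon=C\,e(X_t)/\sigma_r .
$$

Put $x=\ell a_t^2/(2\psi_{t+\frac12})$ and $y=\ell a_{t+\frac12}^2/(2\psi_{t+\frac12})$. The second inequality of Lemma 1 gives $qx+y\ge\mu\ell(1-\epsilon)\ge1-q-\epsilon$. The first inequality then gives

$$
\frac{\psi_{t+1}}{\psi_t}\le\frac{1-y}{1+x}\le\frac{q(1+x)+\epsilon}{1+x}\le q+\epsilon .\qquad\square
$$

### A.3 Proofs of the theorems

#### A.3.1 Proof of Theorems 1(b) and 2(b)

*Step 1: constants.* Fix $p$. Conditioning on an event of probability at least $1-p$ that is chosen from the initial law alone, we may assume a bounded start. Call a point *collapsed* if it is $\gamma_1$-stationary and has $s<s_0e$. We choose $\gamma_1$ and $s_0$ as follows.

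* For Theorem 1, take $\gamma_1$ from Lemma 6. Choose $s_0$ with $8C/\log(1/s_0)\le p$, where $C$ is the constant of that lemma. By Markov's inequality, for each integer $\tau\ge1$, with probability at least $1-p$ at most $\tau/4$ of the iterates $X_0,\dots,X_{2\tau-1}$ are collapsed.
* For Theorem 2, use Lemma 7 and the absolute continuity of the law of $\mathcal A$. They give $\gamma_1=s_0>0$, independent of $M$, such that the probability that $\mathcal R$ holds and a collapsed point exists is at most $p$. Fix an operator in $\mathcal R$ that has no collapsed point and for which $\eta$ is admissible.

Now fix $\gamma\le\gamma_1$, $\theta$ and $K$ as in Lemmas 4 and 5.

*Step 2: decrease of the loss.* If $t\ge1$ and $g(X_t)>\gamma e(X_t)$, Lemma 1 gives

$$
\psi_{t-\frac12}-\psi_{t+\frac12}\ge\tfrac\ell2\,g(X_t)^2\ge\frac{\ell\gamma^2}L\,\psi_t\ge\frac{\ell\gamma^2}L\,\psi_{t+\frac12}.
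$$

That is,

$$
\psi_{t+\frac12}\le\vartheta\,\psi_{t-\frac12},\qquad\vartheta=(1+\ell\gamma^2/L)^{-1}<1 . \tag{18}
$$

*Step 3: one time window.* In both theorems, $\mathbb E\big|\log|\det(I-\eta_kH_k)|\big|\le C$. For random steps this follows from (8), because the determinant is a polynomial in $\eta_k$ with constant term $1$ and bounded coefficients. For a constant step $\eta<1/L$, the eigenvalues of $I-\eta H_k$ lie in $[1-\eta L,1]$.

By Markov's inequality, with probability at least $1-p$ we have $J_t\ge\exp(-C\tau/p)$ for all $t<2\tau$.

Condition on all step sizes and combine Lemmas 2 and 4. For each $t$, let $\mathcal B_j$ be defined by the step sizes used from time $t$ on. Then

$$
\mathbb P\Big(\exists\,t\in[\tau,2\tau):\ X_t\in\mathcal B_{\lambda\tau},\ J_t\ge\exp(-C\tau/p)\Big)\le C\tau\exp(C\tau/p)\,\theta^{\lambda\tau}.
$$

Choose an integer $\lambda$ such that the right side is at most $p$ for all $\tau\ge1$.

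It follows that for each $\tau$, with probability at least $1-3p$, one of the following holds:

* **(A)** at least $\tau/2$ times $t\in[\tau,2\tau)$ have $g(X_t)>\gamma e(X_t)$;
* **(B)** the interval $[\tau,(\lambda+2)\tau)$ contains an escape.

Indeed, suppose that (A) fails and that none of the three exceptional events occurs. More than $\tau/2$ iterates in the window are then $\gamma$-stationary, and at most $\tau/4$ are collapsed. So one of them lies in $\mathcal S$. It is not in $\mathcal B_{\lambda\tau}$, and therefore it starts an escape of length at most $\lambda\tau$.

*Step 4: many windows.* Apply Step 3 with $\tau_i=(\lambda+2)^i\tau$ for $0\le i<2K$. Call $i$ *bad* if neither (A) nor (B) holds for $\tau_i$. The expected number of bad indices is at most $6pK$.

The intervals $[\tau_i,\tau_{i+1})$ are disjoint. By Lemma 5, (B) holds for at most $K$ indices. So if (A) holds for no index, at least $K$ indices are bad. By Markov's inequality this has probability at most $6p$.

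If (A) holds for some index, then (18) and descent give

$$
\psi_T\le\vartheta^{\tau/2}\psi_0\qquad\text{for all }T\ge(\lambda+2)^{2K}\tau .
$$

Take $\tau=\lceil2\log(1/\varepsilon)/\log(1/\vartheta)\rceil$. The total failure probability is at most $8p$. None of $\lambda,K,\vartheta$ depends on $M$ or on the particular operator. Replacing $p$ by $p/8$ completes the proof. $\square$

#### A.3.2 Proof of Theorems 1(a) and 2(a)

We first show that $\psi_t\to0$ almost surely. For Theorem 1 this follows from part (b) and the monotonicity of $\psi_t$.

For Theorem 2, let $\eta\in(0,2/L)$. For almost every operator in $\mathcal R$, the step size is admissible and, by Lemma 7, there is no collapsed point for some $\gamma_1=s_0>0$. Fix such an operator, and fix $\gamma\le\gamma_1$ as in Lemmas 4 and 5.

The set $\bigcap_j\mathcal B_j$ is $\nu$-null by Lemma 4. By Lemma 2, almost surely every visit to $\mathcal S$ starts an escape. By Lemma 5 there are then only finitely many visits. So (18) holds for all large $t$, and $\psi_t\to0$.

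In both cases the RIP gives $X_t\to M$. By Lemma 2, almost surely $\psi_t>0$ for all $t$. Lemma 8 now gives $\limsup_t\psi_{t+1}/\psi_t\le q$.

If $\psi_{t+1}=\psi_t$ for some $t$, then $a_t=a_{t+\frac12}=0$. This means $g(X_t)=0$, so the sequence is constant from time $t$ on, which contradicts $\psi_t\to0$. Thus every ratio $\psi_{t+1}/\psi_t$ is less than $1$. Since their upper limit is also less than $1$, so is their supremum $c_q$. $\square$

#### A.3.3 Proof of Proposition 1

The construction follows the counterexamples in [10, 11]. Choose $\delta_0\in(\delta_*,\delta)$ and set

$$
Y=d^{-1/2}\operatorname{diag}(I_d,0_r,0),\qquad M=r^{-1/2}\operatorname{diag}(0_d,I_r,0).
$$

Define $H(Y)=Y+\delta_0M$ and $H(M)=M+\delta_0Y$, and let $H=(1+\delta_0)I$ on the orthogonal complement of $\{Y,M\}$. The eigenvalues of $H$ are $1\pm\delta_0$. So $\mathcal A=H^{1/2}$ and all nearby operators have RIP constant $\delta$ at every order.

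At $\bar X=\delta_0Y$ we have $G=G_\perp=-(1-\delta_0^2)M$. Hence $g(\bar X)=0$ and $\psi(\bar X)>0$. The operator $\Pi H\Pi$ equals $1$ on $Y$ and $1+\delta_0$ on the orthogonal complement of $Y$ in $\mathcal T_{\bar X}$. Moreover $\mathcal WY=0$. By (4) and $\delta_0>\delta_*$,

$$
\|\mathcal W\|_2\le(1+\delta_0)\,\frac{1-\delta_0}{\delta_0}\sqrt{\frac dr}<1+\delta_0 .
$$

So $\mathcal H\succ0$. By the implicit function theorem, every nearby operator also has a nondegenerate local minimizer $\bar X\in\mathcal M$ with positive loss.

Near this minimizer, $\psi(X)-\psi(\bar X)\ge c\|X-\bar X\|^2$. A half-step moves $X$ by at most $C\|X-\bar X\|$ and does not increase $\psi$. Therefore a sufficiently small open sublevel neighborhood of $\bar X$ in $\mathcal M$ is invariant, and $\psi\ge\psi(\bar X)>0$ on it. A Gaussian initialization lands in this neighborhood with positive probability. $\square$
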